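\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rmk}{Remark}

\begin{document}
\title{Stochastic approximation with iterate-dependent Markov noise that freezes at the attractor: lock-in without ergodicity and the cube-root rate of regret matching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lock-in and sample complexity estimates for stochastic approximation with iterate-dependent Markov noise usually rest on a regular solution of the Poisson equation. We treat recursions for which no such solution need exist, because the noise may stop moving at the attractor. The noise consists of finitely many finite lazy chains that move independently given the iterate. In one step, the transition probabilities out of the occupied states may change arbitrarily, and the others may decrease only by a relative amount of the order of the step size. No irreducibility or mixing is assumed. Under a Lyapunov inequality and a step-size condition we prove an exponential lock-in bound and a convergence rate. These hold for running averages from every starting point, and for Lipschitz recursions started from a bounded, compactly supported density. The proof uses an almost invariant measure built from spanning trees. As the main application we determine the convergence exponent of the regret matching procedure of Hart and Mas-Colell. In every finite game the regrets are almost surely $O((\log n/n)^{1/3})$, and the expected sum of their cubes up to time $n$ is $O(\log n)$. In matching pennies this sum has order exactly $\log n$. When the switching probabilities are proportional to the $p$-th powers of the regrets, $p\ge1$, the worst-case exponent is $1/(p+2)$.
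\end{abstract}

\section{Introduction}

Stochastic approximation with iterate-dependent Markov noise is the recursion in $\mathbb R^d$
\begin{align}
\theta_{n+1}&=\theta_n+a(n)f(\theta_n,Y_{n+1}),\quad n\ge1,\label{sa}\\
P(Y_{n+1}&=y\mid\mathcal F_n)=\Pi_{\theta_n}(Y_n,y),\label{noise}
\end{align}
where $\mathcal F_n=\sigma(\theta_m,Y_m:m\le n)$. If $\Pi_\theta$ has a unique invariant law $\Gamma_\theta$, one compares (\ref{sa}) with the o.d.e.\ $\dot\theta=h(\theta)$, where $h(\theta)=\int f(\theta,y)\Gamma_\theta(dy)$. For an attractor $H$ there are two quantitative questions. The \emph{lock-in probability} \cite{borkar02} is the chance of converging to $H$ from a neighbourhood of it at time $n_0$. The \emph{sample complexity} is the number of steps after which the iterates stay $\epsilon$-close to $H$ with prescribed confidence.

Karmakar and Bhatnagar \cite{kb} address both questions by the method of M\'etivier and Priouret \cite{mp}. They assume that $\Gamma_\theta$ is unique and that the Poisson equation has a solution that is locally Lipschitz in $\theta$. Their lock-in bound is $1-O(e^{-c/s(n_0)})$, with $s(n_0)=\sum_{n\ge n_0}a(n)^2$, as for martingale noise. Related hypotheses underlie \cite{amp,fort,fmsv,lxz}.

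These hypotheses exclude learning rules that experiment less as their error decreases and stop when it is zero. For such a rule $\Pi_\theta$ is the identity on $H$. The spectral gap vanishes, and the Poisson equation breaks down, at the very points that the iterates approach.

The classical example is \emph{regret matching} \cite{hm}. Each player in a repeated game switches from the current action to another with probability proportional to the average regret for not having made that replacement in the past. The regrets form a recursion (\ref{sa}), and the action profile is its Markov noise. Hart and Mas-Colell proved that the regrets tend to zero, so that the empirical play approaches the set of correlated equilibria. Their proof freezes the kernel on blocks and gives a small power of $n$; as we read it, the block estimates sum to a rate of order $n^{-1/10}$. We know of no sharp rate for this procedure.

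This paper proves the following.
\begin{enumerate}
\item For the noise described in Section \ref{ass}, an exponential inequality holds without irreducibility or mixing (Theorem \ref{expo}). Under a Lyapunov inequality it gives a bound on the Lyapunov function along the whole path (Theorem \ref{lyap}) and an exponential lock-in bound (Corollary \ref{lock}). Running averages may start anywhere. General Lipschitz recursions must start from a bounded density with bounded support.
\item In every finite game, the regrets $R_n$ of regret matching satisfy, with probability at least $1-\gamma$ and for all $n$,
\[
nR_n^3+\sum_{m\le n}R_m^3\le C\log(2n/\gamma).
\]
The sample complexity is therefore $O(\epsilon^{-3}\log(2/(\epsilon\gamma)))$ (Theorem \ref{upper}).
\item In matching pennies, $ER_n^2\ge cn^{-2/3}$ for large $n$, and the sample complexity is at least $c(1-\gamma)\epsilon^{-3}$ (Theorem \ref{lower}). So the exponent $1/3$ is exact. The bound on the sum of cubes is attained in expectation up to a constant. For the last iterate, a factor $(\log n)^{1/3}$ separates the upper and lower bounds.
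\end{enumerate}
Items 2 and 3 are proved for switching probabilities proportional to any power $p\ge1$ of the regrets. The exponent is then $1/(p+2)$.

The main idea is as follows. By the Markov chain tree theorem, an unnormalized invariant weight of a state $j$ is a sum over spanning trees rooted at $j$. This sum does not involve the transition probabilities out of $j$. Those are the only ones that our recursions can change quickly while the chain is at $j$. The tree weights are therefore almost invariant for the \emph{joint} process $(\theta_n,Y_n)$, however degenerate the kernel is. An $L^2$ estimate for this measure takes the place of the Poisson equation.

Section \ref{ass} gives the assumptions. Section \ref{calc} proves the general results. Sections \ref{rm} and \ref{pennies} contain the upper and lower bounds for regret matching. Section \ref{comp} compares the results and methods with earlier work.

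\section{The Problem and Assumptions}\label{ass}

Write $T_{n,y}\theta=\theta+a(n)f(\theta,y)$ and
\[
t(n)=\sum_{m=1}^{n-1}a(m),\qquad \ell(n)=1+t(n).
\]
Let $\Theta\subset\mathbb R^d$ be a closed set, possibly $\mathbb R^d$, that contains $\theta_1$ and is mapped into itself by every $T_{n,y}$. We assume the following, with constants $\delta,K>0$ and $\beta\ge0$.

\begin{enumerate}[label=\textbf{(A\arabic*)}]
\item The noise takes values in a finite set $S=S^1\times\dots\times S^N$, and
\[
\Pi_\theta(y,y')=\prod_{i=1}^N\Pi^i_\theta(y^i,y'^i).
\]
The stochastic matrices $\Pi_\theta^i$ are Borel in $\theta\in\Theta$ and lazy: $\Pi^i_\theta(j,j)\ge\delta$.

\item The step sizes satisfy $0<a(n+1)\le a(n)\le1/2$ and $1/a(n+1)-1/a(n)\le\beta$. One of the following holds.
\begin{itemize}
\item[(E)] \emph{Running average.} $f(\theta,y)=F(y)-\theta$, $a(n)=1/(n+1)$ and $\beta=1$. The initial state is arbitrary.
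\item[(D)] \emph{Diffuse start.} Each $f(\cdot,y)$ is $L$-Lipschitz on $\mathbb R^d$, $a(1)L\le1/2$, and $\theta_1$ has a bounded density with bounded support.
\end{itemize}

\item For all $n$, $\theta\in\Theta$, $y\in S$ and $i$, and all $j,k\in S^i$ with $j\ne y^i$ and $k\ne j$,
\[
\Pi^i_\theta(j,k)\le(1+Ka(n))\,\Pi^i_{T_{n,y}\theta}(j,k).
\]
\end{enumerate}
Assumption (A3) places no restriction on the row $j=y^i$.

For $v:S\to\mathbb R$, define
\begin{align*}
(Q^i_\theta v)(y)&=\sum_{k\in S^i}\Pi^i_\theta(y^i,k)\,[v(k,y^{-i})-v(y)],\\
q^i(\theta)&=\max_j\,(1-\Pi^i_\theta(j,j)).
\end{align*}
Here $(k,y^{-i})$ is $y$ with its $i$-th coordinate replaced by $k$. Our Lyapunov condition is as follows.

\begin{enumerate}[label=\textbf{(A4)}]
\item There are a function $V:\mathbb R^d\to[0,\infty)$ with locally Lipschitz gradient, constants $r_0>0$ and $\alpha>\beta$, and functions $v^i_\theta:S\to\mathbb R$, Borel in $\theta$, with these properties. The set $G=\{\theta\in\Theta:V(\theta)\le r_0\}$ is bounded, and for $\theta\in G$, $y\in S$ and all $i$,
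\begin{gather}
\langle\nabla V(\theta),f(\theta,y)\rangle\le-\alpha V(\theta)+\sum_i(Q^i_\theta v^i_\theta)(y),\label{drift}\\
\|v^i_\theta\|_\infty\le K,\qquad q^i(\theta)\|v^i_\theta\|_\infty^2\le KV(\theta).\label{size}
\end{gather}
\end{enumerate}
Put $H=\{\theta\in\Theta:V(\theta)=0\}$ and $B=\{\theta\in\Theta:V(\theta)\le r_0/2\}$.

The letters $C,c$ denote positive constants that may change from line to line. They depend on the data above, but not on $n$, $n_0$, $\gamma$, $\epsilon$ or, in case (E), the initial state. By (A2) we have $a(n)\ge c/n$, and hence
\begin{equation}\label{logn}
\log n\le C\ell(n).
\end{equation}
In case (E) we also have $\ell(n)\le1+\log n$.

\section{Lock-in probability calculation without ergodicity}\label{calc}

We first construct the weights. We then prove an $L^2$ estimate for a single chain and combine the two.

A \emph{tree rooted at} $j\in S^i$ gives each $k\ne j$ one outgoing edge, in such a way that every path leads to $j$. The Markov chain tree theorem \cite{at} states the following. Given positive numbers $r_{kl}$, $k\ne l$, let $w_j$ be the sum over the trees rooted at $j$ of the products of $r_{kl}$ over their edges. Then
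\begin{equation}\label{tree}
\sum_{j\ne k}w_jr_{jk}=w_k\sum_{l\ne k}r_{kl}\quad\text{for every }k.
\end{equation}
Let $W^i_n(\theta,j)$ be this sum for $r_{kl}=\Pi^i_\theta(k,l)+a(n)$, and set
\[
W_n(\theta,y)=\prod_iW^i_n(\theta,y^i),\qquad M=\sum_i(|S^i|-1).
\]

\begin{lem}\label{weights}
Under (A1)--(A3), for all $n,i,k,y$ and $\theta\in\Theta$,
\begin{gather}
a(n)^M\le W_n(\theta,y)\le C,\label{w1}\\
\sum_jW_n^i(\theta,j)\Pi^i_\theta(j,k)\le(1+|S^i|a(n))W_n^i(\theta,k),\label{w2}\\
W_n(\theta,y)\le e^{Ca(n)}W_{n+1}(T_{n,y}\theta,y).\label{w3}
\end{gather}
\end{lem}
\begin{proof}
$W_n$ is a sum of a fixed number of products of $M$ factors in $[a(n),2]$. This gives (\ref{w1}). By (\ref{tree}),
\[
\sum_{j\ne k}W_n^i(\theta,j)\Pi^i_\theta(j,k)\le W_n^i(\theta,k)\big(1-\Pi^i_\theta(k,k)+|S^i|a(n)\big),
\]
which is (\ref{w2}).

No edge of a tree rooted at $y^i$ leaves $y^i$. Hence (A3) applies to every factor in $W_n^i(\theta,y^i)$. Also $a(n)\le(1+\beta a(n))a(n+1)$ by (A2). So each factor in $W_n(\theta,y)$ is at most $1+\max(K,\beta)a(n)$ times the corresponding factor in $W_{n+1}(T_{n,y}\theta,y)$. This proves (\ref{w3}).
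\end{proof}

\begin{lem}\label{onechain}
Let $P$ be a finite stochastic matrix with $P_{jj}\ge\delta$, and put $q=\max_j(1-P_{jj})$. Let $w$ be a positive vector with $wP\le(1+\eta)w$, where $\eta\ge0$, and write $\|\psi\|^2=\sum_jw_j\psi_j^2$. If $\|v\|_\infty\le b\le\delta/4$ and $g=Pv-v$, then for every $\chi$,
\[
\|P(e^g\chi)\|\le\exp(\eta+4qb^2/\delta)\,\|\chi\|.
\]
\end{lem}
\begin{proof}
Put $\psi=e^g\chi$ and $d_k=(1+\eta)w_k-(wP)_k\ge0$. Define
\[
\mathcal D=\sum_kd_k\psi_k^2,\qquad\mathcal E=\sum_{j,k}w_jP_{jk}(\psi_j-\psi_k)^2.
\]
For each $j$,
\begin{align*}
(P\psi^2)_j-(P\psi)_j^2&=\tfrac12\sum_{k,l}P_{jk}P_{jl}(\psi_k-\psi_l)^2\\
&\ge\delta\sum_kP_{jk}(\psi_j-\psi_k)^2.
\end{align*}
Summing against $w$ gives
\begin{equation}\label{diss}
\|P\psi\|^2\le(1+\eta)\|\psi\|^2-\mathcal D-\delta\mathcal E.
\end{equation}

Next, we have the identity
\begin{align*}
\sum_jw_jg_j\psi_j^2={}&\sum_{j\ne k}w_jP_{jk}v_k(\psi_j^2-\psi_k^2)\\
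&+\sum_k(\eta w_k-d_k)v_k\psi_k^2.
\end{align*}
Use $|\psi_j^2-\psi_k^2|\le2|\psi_j||\psi_j-\psi_k|+(\psi_j-\psi_k)^2$ and the Cauchy--Schwarz inequality to get
\[
2\sum_jw_jg_j\psi_j^2\le4b\sqrt{q\mathcal E}\,\|\psi\|+2b(\mathcal E+\mathcal D+\eta\|\psi\|^2).
\]
The first term on the right is at most $\delta\mathcal E/2+8qb^2\|\psi\|^2/\delta$. Since $2b\le\delta/2\le1$,
\begin{equation}\label{pert}
2\sum_jw_jg_j\psi_j^2\le\delta\mathcal E+\mathcal D+(\eta+8qb^2/\delta)\|\psi\|^2.
\end{equation}
Add (\ref{diss}) and (\ref{pert}), and put $x=2\eta+8qb^2/\delta$. Then
\[
\|P\psi\|^2\le\sum_jw_j(1+x-2g_j)\psi_j^2\le\sum_jw_je^{x-2g_j}\psi_j^2.
\]
The last sum equals $e^x\|\chi\|^2$.
\end{proof}

\begin{thm}\label{expo}
Assume (A1)--(A3) and fix $i$. For $m\ge1$, let $v_{m,\theta}:S\to[-\delta/4,\delta/4]$ be Borel in $\theta$, and put
\[
g_m(\theta,y)=(Q^i_\theta v_{m,\theta})(y)-\frac4\delta\,q^i(\theta)\|v_{m,\theta}\|_\infty^2.
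\]
Then for $1\le n_0\le n$,
\begin{equation}\label{master}
E\exp\Big(\sum_{m=n_0}^{n-1}g_m(\theta_m,Y_{m+1})\Big)\le e^{C\ell(n)},
\end{equation}
where $C$ does not depend on the functions $v_{m,\theta}$. In case (E) the bound also holds conditionally on $\mathcal F_{n_0}$.
\end{thm}
\begin{proof}
\emph{Step 1: reference measures.} For $n_0\le m\le n$ we choose a set $\Theta_m\subset\Theta$ that contains $\theta_m$, and a measure $\lambda_m$ on it. They will satisfy $\lambda_n(\Theta_n)\le e^{C\ell(n)}$ and, for all Borel $\varphi\ge0$ and all $y$,
\begin{equation}\label{vol}
\int\varphi(T_{m,y}\theta)\,\lambda_m(d\theta)\le e^{Ca(m)}\int\varphi\,d\lambda_{m+1}.
\end{equation}

In case (E), fix $(\theta_{n_0},Y_{n_0})$. Let $\Theta_m$ be the set of points
\[
\frac1m\Big(n_0\theta_{n_0}+\sum_yk_yF(y)\Big),
\]
where the $k_y$ are nonnegative integers with sum $m-n_0$. It has at most $m^{|S|}$ elements, and $T_{m,y}$ maps it injectively into $\Theta_{m+1}$. Take $\lambda_m$ to be counting measure.

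In case (D), we may assume $n_0=1$ by setting $v_{m,\theta}=0$ at earlier times. Choose $L'$ and $\rho$ with $\|f(\theta,y)\|\le L'(1+\|\theta\|)$ and $1+\|\theta_1\|\le\rho$. Let $\lambda_m$ be Lebesgue measure on
\[
\Theta_m=\{\theta\in\Theta:1+\|\theta\|\le\rho e^{L't(m)}\}.
\]
The map $T_{m,y}$ sends $\Theta_m$ into $\Theta_{m+1}$. It is injective, and its inverse has Lipschitz constant at most $(1-La(m))^{-1}\le e^{2La(m)}$. This gives (\ref{vol}).

\emph{Step 2: backward recursion.} Define
\[
\|\psi\|_m^2=\sum_y\int\psi(\theta,y)^2W_m(\theta,y)\,\lambda_m(d\theta).
\]
Set $\psi_n=1$ and, for $m<n$,
\begin{align*}
\chi_m(\theta,y)&=\psi_{m+1}(T_{m,y}\theta,y),\\
\psi_m(\theta,y)&=\sum_{y'}\Pi_\theta(y,y')e^{g_m(\theta,y')}\chi_m(\theta,y').
\end{align*}
By the Markov property, the conditional expectation of the exponential in (\ref{master}) given $\mathcal F_{n_0}$ is $\psi_{n_0}(\theta_{n_0},Y_{n_0})$.

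Fix $\theta$. The operator $\Pi_\theta$ is the composition of the operators $\Pi_\theta^l$, each acting on its own coordinate, and we let $\Pi^i_\theta$ act first. For each value of the other coordinates, apply Lemma \ref{onechain} to $\Pi^i_\theta$ with $w=W_m^i(\theta,\cdot)$ and $b=\|v_{m,\theta}\|_\infty$. Its hypothesis holds with $\eta=|S^i|a(m)$ by (\ref{w2}). The factor $e^{4qb^2/\delta}$ is cancelled by the last term of $g_m$. Then apply the lemma with $v=0$ to each $\Pi^l_\theta$, $l\ne i$. Since $W_m$ is a product, we obtain
\[
\sum_y\psi_m(\theta,y)^2W_m(\theta,y)\le e^{Ca(m)}\sum_y\chi_m(\theta,y)^2W_m(\theta,y).
\]
Integrate over $\theta$ and use (\ref{w3}) and (\ref{vol}). This gives $\|\psi_m\|_m\le e^{Ca(m)}\|\psi_{m+1}\|_{m+1}$. By iteration and (\ref{w1}),
\[
\|\psi_{n_0}\|_{n_0}\le e^{Ct(n)}\|1\|_n\le e^{C\ell(n)}.
\]

\emph{Step 3: the initial state.} In case (E), (\ref{w1}) gives
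\[
\psi_{n_0}(\theta_{n_0},Y_{n_0})\le(n_0+1)^{M/2}\|\psi_{n_0}\|_{n_0},
\]
and (\ref{logn}) completes the proof. In case (D), the bounded density, the Cauchy--Schwarz inequality and (\ref{w1}) give
\[
E\psi_1(\theta_1,Y_1)\le\sum_yE\psi_1(\theta_1,y)\le C\|\psi_1\|_1.\qedhere
\]
\end{proof}

\begin{thm}\label{lyap}
Assume (A1)--(A4). Let $n_0\ge1$, $\gamma\in(0,1)$ and $\tau=\inf\{m\ge n_0:\theta_m\notin G\}$. With probability at least $1-\gamma$, for all integers $n$ with $n_0\le n\le\tau$,
\begin{multline}\label{path}
\frac{V(\theta_n)}{a(n)}+\frac{\alpha-\beta}2\sum_{m=n_0}^{n-1}V(\theta_m)\\
\le\frac{V(\theta_{n_0})}{a(n_0)}+C_0\Big(\ell(n)+\log\frac1\gamma\Big).
\end{multline}
The constant $C_0$ does not depend on $n_0$ or $\gamma$. In case (E) the probability may be conditioned on $\mathcal F_{n_0}$.
\end{thm}
\begin{proof}
Write $V_m=V(\theta_m)$ and $\zeta^i_m=(Q^i_{\theta_m}v^i_{\theta_m})(Y_{m+1})$. Suppose $\theta_m\in G$. Since $G$ is bounded, $V_{m+1}\le V_m+Ca(m)$. Taylor's formula and (\ref{drift}) give
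\[
V_{m+1}\le V_m+a(m)\Big(-\alpha V_m+\sum_i\zeta^i_m\Big)+Ca(m)^2.
\]
As $1/a(m+1)\le1/a(m)+\beta$, it follows that
\begin{equation}\label{step}
\frac{V_{m+1}}{a(m+1)}\le\frac{V_m}{a(m)}-(\alpha-\beta)V_m+\sum_i\zeta^i_m+Ca(m).
\end{equation}

Let $\kappa=\min\{\delta/(4K),\,\delta(\alpha-\beta)/(8NK)\}$. For each $i$, apply Theorem \ref{expo} with $v_{m,\theta}=\kappa v^i_\theta$ on $G$ and $v_{m,\theta}=0$ elsewhere. By Markov's inequality, the sum in (\ref{master}) exceeds $C\ell(n)+\log(2Nn^2/\gamma)$ with probability at most $\gamma/(2Nn^2)$. These probabilities add up to less than $\gamma$ over all $i$ and $n$.

Outside the union of these events, (\ref{size}) and (\ref{logn}) give, for all $i$ and all $n_0\le n\le\tau$,
\[
\sum_{m=n_0}^{n-1}\zeta^i_m\le\frac{\alpha-\beta}{2N}\sum_{m=n_0}^{n-1}V_m+C\Big(\ell(n)+\log\frac1\gamma\Big).
\]
Summing (\ref{step}) now gives (\ref{path}).
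\end{proof}

\begin{cor}[Lock-in]\label{lock}
Assume (A1)--(A4) and $a(n)\ell(n)\to0$. For all large $n_0$,
\[
P(\theta_{n_0}\in B,\ \theta_n\not\to H)\le e^{-c/a(n_0)}.
\]
Almost surely, if $\theta_n\in B$ infinitely often then $\theta_n\to H$. In case (E), for all large $n_0$ and on $\{\theta_{n_0}\in B\}$,
\[
P(\theta_n\to H\mid\mathcal F_{n_0})\ge1-e^{-cn_0}.
\]
\end{cor}
\begin{proof}
Take $\log(1/\gamma)=r_0/(4C_0a(n_0))$. If $\theta_{n_0}\in B$ and (\ref{path}) holds, then for $n_0\le n\le\tau$,
\[
V(\theta_n)\le\frac{3r_0}4\,\frac{a(n)}{a(n_0)}+C_0a(n)\ell(n).
\]
For large $n_0$ this is less than $r_0$, so $\tau=\infty$ and $V(\theta_n)\to0$. Since $G$ is compact, $\theta_n\to H$. This proves both bounds. By (\ref{logn}), $a(n)\log n\to0$, so $\sum_ne^{-c/a(n)}<\infty$. The Borel--Cantelli lemma gives the remaining assertion.
\end{proof}

\subsection{Discussion on the assumptions}

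\subsubsection{The Lyapunov condition}
Fix $\theta$. By Farkas' lemma, functions $v^i_\theta$ satisfying (\ref{drift}) exist if and only if
\[
\sum_y\pi(y)\langle\nabla V(\theta),f(\theta,y)\rangle\le-\alpha V(\theta)
\]
for every law $\pi$ with $\pi Q^i_\theta=0$ for all $i$. If each $\Pi^i_\theta$ has a unique invariant law, this is the usual inequality $\langle\nabla V,h\rangle\le-\alpha V$. Condition (\ref{size}) is the additional quantitative requirement. No continuity of $v^i_\theta$ in $\theta$ is needed.

The function $v^i_\theta$ may depend on all coordinates of $y$, whereas $Q^i_\theta$ moves only one of them. So $Q^i_\theta v^i_\theta$ does not telescope along the path. Theorem \ref{expo} controls the correlation between the chains that this leaves.

\subsubsection{Ergodic noise}
Let $N=1$ and let $\Theta$ be compact. Suppose that $\Pi_\theta$ is lazy, irreducible and Lipschitz in $\theta$, and that each entry is either identically zero or bounded away from zero. Then (A3) holds. If $2\langle\theta-\theta^*,h(\theta)\rangle\le-\alpha\|\theta-\theta^*\|^2$ with $\alpha>\beta$, then (A4) holds with $V=\|\theta-\theta^*\|^2$ and $v_\theta=-\langle\nabla V,\hat f_\theta\rangle$. Here $\hat f_\theta$ is a bounded solution of $(I-\Pi_\theta)\hat f_\theta=f(\theta,\cdot)-h(\theta)$. Thus the square-root rate is recovered, up to a logarithm in case (E). Slower rates appear when (\ref{size}) requires $V$ to vanish to a higher order at $H$.

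\section{Sample complexity of regret matching}\label{rm}

Consider a game with $N$ players, finite action sets $S^i$ and payoffs $u^i:S\to\mathbb R$. For distinct $j,k\in S^i$, put
\[
F^i_{jk}(y)=1_{\{y^i=j\}}\,[u^i(k,y^{-i})-u^i(y)].
\]
Let $Y_n$ be the action profile at time $n$, with $Y_1$ arbitrary, and let $\theta_n=\frac1n\sum_{m\le n}F(Y_m)$. The regrets are the positive parts of the coordinates of $\theta_n$.

Fix $p\ge1$. Put $U_i=\max_{j,k,y}|F^i_{jk}(y)|$, and choose $\mu>(|S^i|-1)U_i^p$ for all $i$. Given the past, the players move independently according to
\begin{equation}\label{rule}
\Pi^i_\theta(j,k)=\frac1\mu\big((\theta^i_{jk})^+\big)^p,\qquad k\ne j,
\end{equation}
and repeat their action with the remaining probability. For $p=1$ this is the procedure of \cite{hm}. Define
\[
R(\theta)=\|\theta^+\|_{p+1},\qquad R_n=R(\theta_n).
\]
The sample complexity $n^*(\epsilon,\gamma)$ is the least $n$ such that
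\[
P(R_m\le\epsilon\text{ for all }m\ge n)\ge1-\gamma.
\]

On $\{R=0\}$ the kernel is the identity. It may also be reducible elsewhere.

\begin{thm}\label{upper}
For every finite game and all $p,\mu$ as above there is $C$ with the following property. For each $\gamma\in(0,1)$, with probability at least $1-\gamma$,
\begin{equation}\label{rmbound}
nR_n^{p+2}+\sum_{m=1}^nR_m^{p+2}\le C\log\frac{2n}\gamma\quad\text{for all }n\ge1.
\end{equation}
Consequently $R_n=O((\log n/n)^{1/(p+2)})$ almost surely, and for $\epsilon\in(0,1)$,
\begin{gather*}
nER_n^{p+2}+\sum_{m\le n}ER_m^{p+2}\le C\log(2n),\\
n^*(\epsilon,\gamma)\le C\epsilon^{-(p+2)}\log\frac2{\epsilon\gamma}.
\end{gather*}
\end{thm}
\begin{proof}
We are in case (E), with $\Theta=\{\theta:|\theta^i_{jk}|\le U_i\}$. The choice of $\mu$ gives (A1).

If $j\ne y^i$, then $F^i_{jk}(y)=0$, so $T_{n,y}$ multiplies $\theta^i_{jk}$ by $1-a(n)$. It therefore multiplies $\Pi^i_\theta(j,k)$ by $(1-a(n))^p$. As $a(n)\le1/2$, (A3) follows.

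For (A4), take $V=R^{p+2}$. Its partial derivatives are
\[
\frac{\partial V}{\partial\theta^i_{jk}}=(p+2)R(\theta)\big((\theta^i_{jk})^+\big)^p,
\]
which are locally Lipschitz because $p\ge1$. By (\ref{rule}),
\[
\langle\nabla V,F(y)-\theta\rangle=-(p+2)V+(p+2)\mu R\sum_i(Q^i_\theta u^i)(y).
\]
Hence (\ref{drift}) holds with $\alpha=p+2>1$ and $v^i_\theta=(p+2)\mu R(\theta)u^i$. Since $q^i(\theta)\le|S^i|R(\theta)^p/\mu$, (\ref{size}) holds as well.

Choose $r_0>\max_\Theta V$, so that $\tau=\infty$. Theorem \ref{lyap} with $n_0=1$ gives (\ref{rmbound}). The almost sure rate follows by letting $\gamma\to0$, and the moment bound by integrating over $\gamma$. The bound on $n^*$ follows by solving $C\log(2n/\gamma)\le n\epsilon^{p+2}$.
\end{proof}

\begin{rmk}
The correlated equilibria form the nonempty polytope of laws $\pi$ on $S$ with $\sum_y\pi(y)F(y)\le0$. By Hoffman's error bound \cite{hoffman}, the distance of the empirical law of $Y_1,\dots,Y_n$ from this polytope lies between $cR_n$ and $CR_n$. Our upper and lower rates therefore apply to that distance too.
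\end{rmk}

\begin{rmk}
The same verification covers regrets updated with other step sizes that satisfy (A2) with $\beta<p+2$, provided $\theta_1$ has a bounded density on $\Theta$. This is case (D), and it gives $R_n^{p+2}=O(a(n)\ell(n))$ almost surely.
\end{rmk}

\section{Optimality of the exponent}\label{pennies}

In matching pennies each of two players chooses $\mathsf h$ or $\mathsf t$. Player 1 receives $1$ if the choices agree, and player 2 receives $1$ if they differ. The other player receives $0$ and is called the loser.

\begin{thm}\label{lower}
In matching pennies, for all $p\ge1$, $\mu>1$ and every initial profile, the following hold.
\begin{enumerate}[label=(\alph*)]
\item For all $n\ge1$ and $\epsilon>0$,
\[
P(R_m\le\epsilon\text{ for all }n\le m\le2n)\le Cn\epsilon^{p+2}.
\]
\item For all large $n$, $ER_n^{p+1}\ge cn^{-(p+1)/(p+2)}$.
\end{enumerate}
\end{thm}

We show that play must keep advancing around the best-response cycle, and that each advance increases the regrets.

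Label the profiles $(\mathsf h,\mathsf h),(\mathsf h,\mathsf t),(\mathsf t,\mathsf t),(\mathsf t,\mathsf h)$ by $0,1,2,3\in\mathbb Z_4$. At profile $s$, a switch by the loser leads to $s+1$ and a switch by the winner leads to $s-1$. Let $\nu_s(m)$ be the number of visits to $s$ up to time $m$, and put
\[
z_s(m)=\nu_s(m)-\nu_{s-1}(m).
\]
The loser at $s$ plays the same action at $s-1$, and wins there. So the coordinate of $m\theta_m$ attached to that action is $z_s(m)$. The coordinate attached to the winner's action is $z_{s+1}(m)$. Thus, if $Y_m=s$, the loser and the winner switch with probabilities
\begin{equation}\label{rates}
\frac{z_s^+(m)^p}{\mu m^p}\quad\text{and}\quad\frac{z_{s+1}^+(m)^p}{\mu m^p},
\end{equation}
respectively. Also $\sum_sz_s=0$ and $\|z^+(m)\|_{p+1}=mR_m$. A visit to $s$ raises $z_s$ by one and lowers $z_{s+1}$ by one.

\begin{lem}\label{wind}
Almost surely the players never switch together, so $Y_m$ lifts to a walk $X_m$ on $\mathbb Z$ with steps in $\{-1,0,1\}$. Let $A_m=\max_{k\le m}X_k$. Then $A_m-X_m\in\{0,1\}$. If $r\ge1$ and $mR_m\le r$ for $n\le m\le2n$, then
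\begin{equation}\label{advance}
A_{2n}-A_{n+1}\ge\frac n{17r}-1.
\end{equation}
\end{lem}
\begin{proof}
The coordinate attached to an action changes only when that action is played. A player can leave an action only when its coordinate is positive. So the coordinate of an action not in use is nonnegative. At profile $s$ this means
\[
z_{s+2}\ge0,\qquad z_{s+3}\ge0,\qquad z_s+z_{s+1}\le0.
\]
Hence at most one of the probabilities (\ref{rates}) is positive.

Suppose the walk steps back from $s$ to $s-1$. At that moment $z_{s+1}>0$, so $z_s<0$. While the walk stays at $s-1$, the coordinate $z_s$ decreases further. It is the winner's coordinate there, so the next move can only be forward. It follows that $A_m-X_m\in\{0,1\}$.

Now suppose that $A_m$ is constant for $m_1\le m\le m_2$, where $n\le m_1\le m_2\le2n$, and let $s$ be its value modulo $4$. During this time only $s-1$ and $s$ are visited. Therefore
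\[
\nu_s+\nu_{s-1}-\nu_{s+1}-\nu_{s+2}=z_{s-1}-z_{s+1}
\]
increases by $m_2-m_1$. Its absolute value is at most $\sum_l|z_l|=2\sum_lz_l^+\le8r$. So $m_2-m_1\le16r$, and $A_m$ takes each value at most $17r$ times among $m=n+1,\dots,2n$. This proves (\ref{advance}).
\end{proof}

Define
\begin{align*}
\Psi_m&=\frac{(mR_m)^{p+1}}{p+1}=\frac1{p+1}\sum_sz_s^+(m)^{p+1},\\
\xi_m&=X_{m+1}-X_m-E[X_{m+1}-X_m\mid\mathcal F_m].
\end{align*}

\begin{lem}\label{energy}
There is $C_1$ such that, almost surely, for all $n\le k\le k'\le3n$,
\begin{multline*}
\Psi_{k'}-\Psi_k\ge\mu n^p(A_{k'+1}-A_{k+1})\\
-\mu\sum_{m=k+1}^{k'}m^p\xi_m-C_1n^p.
\end{multline*}
\end{lem}
\begin{proof}
Let $s=Y_m$. By convexity, the bound $|z_l(m)|\le m$ and (\ref{rates}),
\begin{align*}
\Psi_m-\Psi_{m-1}&\ge z_s^+(m-1)^p-z_{s+1}^+(m-1)^p\\
&\ge z_s^+(m)^p-z_{s+1}^+(m)^p-2pm^{p-1}\\
&=\mu m^p(X_{m+1}-X_m-\xi_m)-2pm^{p-1}.
\end{align*}
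Sum over $k<m\le k'$ and write $X_m=A_m-b_m$ with $b_m\in\{0,1\}$. Since $A$ is nondecreasing,
\[
\sum m^p(A_{m+1}-A_m)\ge n^p(A_{k'+1}-A_{k+1}).
\]
Summation by parts gives $\sum m^p(b_{m+1}-b_m)\le(3n)^p$. Finally, $\sum2pm^{p-1}\le2p(3n)^p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
(a) Let $\Omega_0$ be the event in question and put $r=2n\epsilon$. On $\Omega_0$ we have $mR_m\le r$ for $n\le m\le2n$. If $r<1$, this forces the integer vector $z(m)$ to vanish at consecutive times, which is impossible. So assume $r\ge1$. We may also assume $n\epsilon^{p+2}\le c_0$ for a small constant $c_0$, since otherwise the bound is trivial.

Define
\[
Z=\sum_{m=n+1}^{2n}1_{\{mR_m\le r\}}\,m^p\xi_m.
\]
By (\ref{rates}), $E[\xi_m^2\mid\mathcal F_m]\le R_m^p$. The terms of $Z$ are orthogonal, so
\[
EZ^2\le n(2n)^pr^p.
\]
On $\Omega_0$, Lemma \ref{energy} with $k=n$, $k'=2n$ and (\ref{advance}) give
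\[
\mu Z\ge\frac{\mu n^{p+1}}{17r}-(\mu+C_1)n^p-r^{p+1}.
\]
The ratios of the last two terms to the first are at most $C\epsilon$ and $Cn\epsilon^{p+2}$. Both are small when $c_0$ is small. Hence $Z\ge n^{p+1}/(34r)$ on $\Omega_0$. By Chebyshev's inequality,
\[
P(\Omega_0)\le34^2\,2^p\,\frac{r^{p+2}}{n^{p+1}}=Cn\epsilon^{p+2}.
\]

(b) Take $\epsilon=cn^{-1/(p+2)}$, with $c$ so small that the bound in (a) is at most $1/2$. Let $\sigma$ be the first $m\in[n,2n]$ with $R_m>\epsilon$, or $2n$ if there is none. Then
\[
E\Psi_\sigma\ge\frac{(n\epsilon)^{p+1}}{2(p+1)}=c'n^{p+1/(p+2)}.
\]
Apply Lemma \ref{energy} with $k=\sigma$ and $k'\in\{2n,2n+1\}$. The increment of $A$ is nonnegative. The sum of the $m^p\xi_m$ has mean zero, because $\{\sigma<m\}\in\mathcal F_m$. Therefore
\[
E\Psi_{k'}\ge c'n^{p+1/(p+2)}-C_1n^p.
\]
Dividing by $(k')^{p+1}$ proves (b).
\end{proof}

\begin{cor}\label{exact}
In matching pennies, for all $p\ge1$ and $\mu>1$,
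\[
c\log n\le\sum_{m\le n}ER_m^{p+2}\le C\log n\qquad(n\ge2),
\]
and for $\epsilon,\gamma\in(0,1)$,
\[
c(1-\gamma)\epsilon^{-(p+2)}\le n^*(\epsilon,\gamma)\le C\epsilon^{-(p+2)}\log\frac2{\epsilon\gamma}.
\]
Moreover, $\limsup_nn^{1/(p+2)}R_n>0$ almost surely.
\end{cor}
\begin{proof}
The upper bounds are in Theorem \ref{upper}. Part (b) and Jensen's inequality give $ER_n^{p+2}\ge c/n$ for large $n$. Together with $R_1=1$, this gives the first lower bound. Part (a) at $n=n^*(\epsilon,\gamma)$ gives the second. Finally, part (a) with $\epsilon=\eta n^{-1/(p+2)}$ and Fatou's lemma show that
\[
P\Big(\limsup_nn^{1/(p+2)}R_n<\eta\Big)\le C\eta^{p+2}.
\]
Let $\eta\to0$.
\end{proof}

\section{Comparison with related literature}\label{comp}

\subsubsection{Stochastic approximation}
In case (E) we have $s(n_0)\asymp1/n_0$. Corollary \ref{lock} then has the same form as the lock-in bound of \cite{kb}, without its assumptions (A4), (A6) and (A7) on the invariant law and the Poisson equation. Our results do not contain those of \cite{kb}, which allow infinite state spaces and additional martingale noise.

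The convergence theorems of \cite{amp,fmsv} use ergodicity that is uniform on compact parameter sets. The central limit theorem of \cite{fort} requires a H\"older exponent above $1/2$ for the Poisson solution. The almost sure rates of \cite{lxz} assume uniform Poisson regularity. None of these applies to (\ref{rule}). Corollary \ref{exact} shows that the loss is real: a square-root rate is false there, although the kernel is Lipschitz.

Borkar \cite{borkar06} allows several invariant laws and obtains a limiting differential inclusion, without a rate. Bena\"{\i}m and Raimond \cite{br} treat self-interacting chains whose spectral gap decays slowly. We impose no lower bound on the gap.

\subsubsection{Regret matching}
The convergence of (\ref{rule}) for $p=1$ is due to \cite{hm}, and Cahn \cite{cahn} extended it to more general switching rules. Hart and Mas-Colell also give a different procedure, in which each player samples from an invariant law of the current regret matrix. That procedure has rate $n^{-1/2}$ by Blackwell's approachability argument \cite{blackwell}. Theorems \ref{upper} and \ref{lower} measure the cost of replacing this sample by a single Markov step. The identity behind our verification of (\ref{drift}) is the one used in \cite{hm}.

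\subsubsection{Methods}
Spanning trees are known to describe the stationary states of walks with memory stored at the sites \cite{pddk,cgll}. Bounding an exponential moment through an $L^2$ norm and the density of the initial law is standard; see \cite{kov,lezaud}. The use of Lebesgue measure in case (D) is in the spirit of Anosov's averaging theorem \cite{anosov}. What we add is the almost invariance of the tree weights under (A3), its use for kernels with no spectral gap, and the winding argument of Section \ref{pennies}.

\section{Conclusion}

Under (A1)--(A4), and with $a(n)\ell(n)\to0$, the lock-in bound remains exponential when the Markov noise freezes at the attractor. The rate of convergence can be slower than in the ergodic case. For regret matching the worst-case exponent is exactly $1/3$, and for its $p$-th power version with $p\ge1$ it is $1/(p+2)$.

Three questions remain open. The first is whether the logarithm can be removed from the bound on $ER_n^{p+2}$; by Theorem \ref{upper} it can be removed on average over the scales of $n$. The second is whether the density assumption in case (D) is needed for Lipschitz kernels. The third is the exponent for $0<p<1$, where our Lyapunov function is not smooth enough.

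\begin{thebibliography}{99}
\bibitem{kb} P. Karmakar and S. Bhatnagar, ``Dynamics of stochastic approximation with iterate-dependent Markov noise under verifiable conditions in compact state space with the stability of iterates not ensured,'' arXiv:1601.02217.
\bibitem{borkar02} V. S. Borkar, ``On the lock-in probability of stochastic approximation,'' \emph{Combin. Probab. Comput.}, vol. 11, pp. 11--20, 2002.
\bibitem{mp} M. M\'etivier and P. Priouret, ``Applications of a Kushner and Clark lemma to general classes of stochastic algorithms,'' \emph{IEEE Trans. Inform. Theory}, vol. 30, pp. 140--151, 1984.
\bibitem{amp} C. Andrieu, \'E. Moulines and P. Priouret, ``Stability of stochastic approximation under verifiable conditions,'' \emph{SIAM J. Control Optim.}, vol. 44, pp. 283--312, 2005.
\bibitem{fort} G. Fort, ``Central limit theorems for stochastic approximation with controlled Markov chain dynamics,'' \emph{ESAIM Probab. Stat.}, vol. 19, pp. 60--80, 2015.
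\bibitem{fmsv} G. Fort, \'E. Moulines, A. Schreck and M. Vihola, ``Convergence of Markovian stochastic approximation with discontinuous dynamics,'' \emph{SIAM J. Control Optim.}, vol. 54, pp. 866--893, 2016.
\bibitem{lxz} X. Liu, Z. Xie and S. Zhang, ``Almost sure convergence rates of stochastic approximation and reinforcement learning via a Poisson-Moreau drift,'' arXiv:2605.07104, 2026.
\bibitem{hm} S. Hart and A. Mas-Colell, ``A simple adaptive procedure leading to correlated equilibrium,'' \emph{Econometrica}, vol. 68, pp. 1127--1150, 2000.
\bibitem{at} V. Anantharam and P. Tsoucas, ``A proof of the Markov chain tree theorem,'' \emph{Statist. Probab. Lett.}, vol. 8, pp. 189--192, 1989.
\bibitem{hoffman} A. J. Hoffman, ``On approximate solutions of systems of linear inequalities,'' \emph{J. Res. Nat. Bur. Standards}, vol. 49, pp. 263--265, 1952.
\bibitem{borkar06} V. S. Borkar, ``Stochastic approximation with `controlled Markov' noise,'' \emph{Systems Control Lett.}, vol. 55, pp. 139--145, 2006.
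\bibitem{br} M. Bena\"{\i}m and O. Raimond, ``A class of self-interacting processes with applications to games and reinforced random walks,'' \emph{SIAM J. Control Optim.}, vol. 48, pp. 4707--4730, 2010.
\bibitem{cahn} A. Cahn, ``General procedures leading to correlated equilibria,'' \emph{Internat. J. Game Theory}, vol. 33, pp. 21--40, 2004.
\bibitem{blackwell} D. Blackwell, ``An analog of the minimax theorem for vector payoffs,'' \emph{Pacific J. Math.}, vol. 6, pp. 1--8, 1956.
\bibitem{pddk} V. B. Priezzhev, D. Dhar, A. Dhar and S. Krishnamurthy, ``Eulerian walkers as a model of self-organized criticality,'' \emph{Phys. Rev. Lett.}, vol. 77, pp. 5079--5082, 1996.
\bibitem{cgll} S. H. Chan, L. Greco, L. Levine and P. Li, ``Random walks with local memory,'' \emph{J. Stat. Phys.}, vol. 184, 2021.
\bibitem{kov} C. Kipnis, S. Olla and S. R. S. Varadhan, ``Hydrodynamics and large deviation for simple exclusion processes,'' \emph{Comm. Pure Appl. Math.}, vol. 42, pp. 115--137, 1989.
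\bibitem{lezaud} P. Lezaud, ``Chernoff-type bound for finite Markov chains,'' \emph{Ann. Appl. Probab.}, vol. 8, pp. 849--867, 1998.
\bibitem{anosov} D. V. Anosov, ``Averaging in systems of ordinary differential equations with rapidly oscillating solutions,'' \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, vol. 24, pp. 721--742, 1960.
\end{thebibliography}

\end{document}
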